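# Nonparametric Estimation of the Overlap for Almost Every Pair of Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds how fast the overlap $\int\min\{f,g\}$ of two bounded densities on $[0,1]^d$ can be estimated at a typical pair. Let $f-g$ be Hölder of order $s$ and vanish, with its derivatives, on a proper closed subset $C$ of outer Minkowski codimension $\kappa$. We show that the best rate exponent attainable at almost every such difference, in the sense of prevalence, is
$$\min\Big\{\frac12,\ \frac{4s}{4s+d},\ \frac{s+\kappa}{2s+d}\Big\}.$$
We give an estimator that needs no bandwidth selection, no knowledge of $C$, and only an upper bound on $s$. At almost every pair it is root-$n$ asymptotically normal, provided that $s>d/4$ and the boundary of $C$ has upper box dimension below $d/2$. When $d\ge3$ and $C$ has positive measure, no estimator is root-$n$ consistent at almost every pair, however large $s$ is.

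*Some key words:* Contact set; Overlap coefficient; Poissonization; Prevalence.
*JEL Classification Number:* C12, C13, C14.

## 1 Introduction

A population is polarized when it splits into groups whose outcomes have little in common. For two identifiable groups with densities $f$ and $g$, the common part is the overlap
$$\theta=\int\min\{f,g\}=1-\frac12\int|h|,\qquad h=f-g. \tag{1}$$
Weitzman (1970) used it to compare income distributions, and Anderson (2004) built a polarization index on it. Since the absolute value has a kink at zero, the difficulty of estimating $\theta$ lies where the two densities are equal or nearly so.

Anderson, Linton and Whang (2009), henceforth ALW, studied the kernel plug-in estimator. They allowed the contact set $\{f=g\}$ to have positive measure and obtained root-$n$ normality after a bias correction. Their result needs $s>d$ derivatives in dimension $d$, an undersmoothed bandwidth, and a threshold for locating the contact set. It also uses a margin condition, that is, a bound $O(t^\gamma)$ on the measure of $\{0<|h|\le t\}$.

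Later work has mostly concerned the analogous value of an optimal treatment rule. Luedtke and van der Laan (2016) and Whitehouse, Chen, Austern and Syrgkanis (2026) allow ties under a margin condition. Chen, Chen and Gao (2025) assume a nonvanishing gradient on the zero set. With $\gamma=1$, these methods ask for a first stage error of $o(n^{-1/4})$ or smaller, which for Hölder functions means at least $s>d/2$. Without a margin condition, the minimax results are discouraging. Lepski, Nemirovski and Spokoiny (1999) and Han, Jiao and Mukherjee (2020) show that, up to logarithms, the $L_1$ norm of a signal is as hard to estimate as the signal itself.

This leaves a basic question. Is root-$n$ inference on the overlap the rule or the exception, and what does the contact set have to do with it?

We answer it as follows. Fix an arbitrary closed set $C$, other than the whole sample space, on which the densities are in contact. We ask for the best rate attainable at *almost every* Hölder difference $h$ with that contact, in the sense of Hunt, Sauer and Yorke (1992). No margin or gradient condition is imposed. Theorem 1 gives the exact exponent for every $s$, $d$ and $C$. It has two consequences.

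First, away from the contact set the kink typically costs nothing. When $C$ is empty, the exponent is $\min\{1/2,\,4s/(4s+d)\}$, the one that Bickel and Ritov (1988) and Birgé and Massart (1995) found for *smooth* integral functionals. The worst case exponent is only $s/(2s+d)$. This contrasts with the estimation of the function itself, where Fraysse (2013) showed that classical estimators have the same rate almost everywhere as in the worst case.

Second, the contact set matters only through the dimension of its boundary, and the critical dimension is $d/2$. Contact on an interval is harmless for a scalar outcome. Contact on a set of positive measure rules out root-$n$ estimation at almost every pair when $d\ge3$.

Theorem 2 provides inference when $s>d/4$ and the boundary has upper box dimension below $d/2$. The estimator assigns a different bandwidth to each Fourier frequency of the absolute value. These bandwidths are fixed in advance and do not depend on $s$ or $C$.

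Several ingredients have a history. Unbiased estimation of trigonometric approximations to $|u|$ is due to Lepski, Nemirovski and Spokoiny (1999); Butucea, Mougeot and Tribouley (2007) used such approximations for densities. Whitehouse et al. (2026) stress the value of a smoother that is exact at ties. Cubic corrections go back to Kerkyacharian and Picard (1996). That rough paths have regular occupation densities is an idea of Berman (1969), and Galeati and Gubinelli (2024) proved that the corresponding Fourier decay is prevalent. Our lower bounds use the moment matching of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), and the cell by cell comparison of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009).

## 2 Estimation

We observe $X_1,\dots,X_n$ from $f$ and $Y_1,\dots,Y_n$ from $g$, on $\Omega=[0,1]^d$.

**Frequency bands.** Fix an even $C^\infty$ function $\chi$ that equals one on $[-1,1]$, vanishes outside $(-2,2)$, and satisfies
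$$\int_{\mathbb R}(1-\chi(\xi))\,\xi^{-2}d\xi=0. \tag{2}$$
This is arranged by letting $\chi$ exceed one in part of $(1,2)$. Put $\chi_0=\chi$, $\chi_k(\xi)=\chi(2^{-k}\xi)-\chi(2^{1-k}\xi)$ for $k\ge1$, and
$$\psi_k(u)=\frac1\pi\int(1-\cos\xi u)\,\xi^{-2}\chi_k(\xi)\,d\xi .$$
Then $|u|=\sum_{k\ge0}\psi_k(u)$ and $\psi_k(0)=\psi_k'(0)=0$. By (2), for $k\ge1$,
$$\psi_k(u)=-\frac1\pi\int e^{i\xi u}\xi^{-2}\chi_k(\xi)\,d\xi=2^{-k}\psi(2^ku), \tag{3}$$
where $\psi$ is a Schwartz function. Thus these terms vanish at ties and also average to zero.

**Bandwidths.** Fix an integer $R\ge1$. For dyadic $b$, divide $\Omega$ into cubes of side $b$, called cells. Let $P_b$ be the orthogonal projection on functions that are polynomials of degree at most $R$ in each cell, and let $K_b$ be its kernel. Put $\lambda=(\log n)^2$, and let $b_k$ be the smallest dyadic number with
$$nb_k^d\ge\lambda^24^k .$$
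Let $k_n$ be the largest $k$ with $b_k\le\exp(-\sqrt{\log n})$.

**The estimator.** Draw independent Poisson variables $N_1,N_2$ with mean $\tilde n=n-n^{2/3}$. With probability tending to one both are at most $n$; otherwise define the estimator arbitrarily. Let
$$H_n(\varphi)=\frac1{\tilde n}\Big(\sum_{j\le N_1}\varphi(X_j)-\sum_{j\le N_2}\varphi(Y_j)\Big),$$
$$\Pi_b(\xi,x)=\prod_{j\le N_1}\Big(1+\frac{i\xi K_b(x,X_j)}{\tilde n}\Big)\prod_{j\le N_2}\Big(1-\frac{i\xi K_b(x,Y_j)}{\tilde n}\Big).$$
Under Poisson sampling, $\Pi_b(\xi,x)$ is exactly unbiased for $\exp(i\xi P_bh(x))$. Define
$$T_k=\frac1\pi\int_\Omega\int\big(1-\operatorname{Re}\Pi_{b_k}(\xi,x)\big)\xi^{-2}\chi_k(\xi)\,d\xi\,dx,\qquad T=\sum_{k=0}^{k_n}T_k .$$

A crude pilot removes the noise due to $N_1,N_2$ and supplies a standard error. Let $f_n,g_n$ be histograms with bins of side $\asymp n^{-1/(2d)}$, and put
$$\hat S=\operatorname{sgn}(f_n-g_n)\,1\big(|f_n-g_n|>1/\log n\big),\qquad \hat m_1=\int\hat Sf_n,\qquad \hat m_2=\int\hat Sg_n .$$
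Then set
$$\hat\theta=1-\tfrac12\big[T-\hat m_1(N_1/\tilde n-1)+\hat m_2(N_2/\tilde n-1)\big],$$
$$\hat v=\tfrac14\Big[\int\hat S^2(f_n+g_n)-\hat m_1^2-\hat m_2^2\Big].$$

**A second estimator, for known smoothness.** To cover every $s>0$ and every $C$ we add Taylor corrections. Let $k_s$ be the largest $k$ with $2^kb_k^s\le1$. Let $J\ge0$ be the least integer with $4^J\ge n^{2/(4s+d)-1/d}$. For $k\le k_s$ and $b=b_k$, put $b^{(1)}=b$, $b^{(2)}=4^{-J}b$, $b^{(3)}=2^{-J}b$, and
$$B_m=P_{b^{(m)}}-P_b,\qquad L_m=m(I-P_b)-(m-1)B_m,$$
$$F_k(h)=\int\psi_k(P_bh)+\sum_{m=1}^3\frac1{m!}\int\psi_k^{(m)}(P_bh)\,(B_mh)^{m-1}L_mh . \tag{4}$$

Take four disjoint Poisson subsamples, now with $\tilde n=n/5$, and write $H^{(1)},\dots,H^{(4)}$ for the corresponding versions of $H_n$. From the first compute $T_k$ and
$$\Psi_m(x)=-\frac1\pi\int\operatorname{Re}\big[(i\xi)^m\Pi_b(\xi,x)\big]\xi^{-2}\chi_k(\xi)\,d\xi .$$
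Let $W_m(x)=\Psi_m(x)\prod_{j=2}^mH^{(j)}\big(K_{b^{(m)}}(x,\cdot)-K_b(x,\cdot)\big)$, and define
$$\hat F_k=T_k+\sum_{m=1}^3\frac{H^{(4)}(L_mW_m)}{m!},\qquad \tilde\theta=1-\frac12\sum_{k=0}^{k_s}\hat F_k .$$

## 3 Asymptotic Properties

We use the maximum norm on $\mathbb R^d$ and write $\mu$ for Lebesgue measure on $\Omega$. The Hölder space $\mathcal H^s$ consists of the functions whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$. Its norm is $\|\cdot\|_s$. For a closed set $C\subsetneq\Omega$, possibly empty, define the Banach space
$$V=V(s,C)=\Big\{h\in\mathcal H^s:\ \int h=0,\ \ \partial^\alpha h=0\text{ on }C\text{ for }|\alpha|<s\Big\}.$$
If $C$ is the closure of its interior, the last condition says only that $h=0$ on $C$.

Let $\delta(x)=\operatorname{dist}(x,C)$, with $\delta\equiv1$ if $C$ is empty. Let $\partial C$ be the boundary of $C$ relative to $\Omega$. With $t\to0$, define
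$$\kappa=\sup\{\beta\ge0:\mu\{0<\delta\le t\}=O(t^\beta)\},$$
$$\kappa_*=\sup\{\beta\ge0:\mu\{\operatorname{dist}(\cdot,\partial C)\le t\}=O(t^\beta)\}.$$
Then $\kappa_*\le\kappa$, and $d-\kappa_*$ is the upper box dimension of $\partial C$. Both numbers are infinite if $C$ is empty. Both equal one if $C$ is a finite union of boxes with nonempty interior.

A subset of $V$ is *shy* if it lies in a Borel set all of whose translates are null for some fixed, compactly supported probability measure. A property holds for *almost every* $h$ if it fails only on a shy set. In finite dimensions, shy means Lebesgue null. Countable unions of shy sets are shy, and nonempty open sets are not (Hunt, Sauer and Yorke, 1992).

ASSUMPTIONS.

(A1) The two samples are i.i.d. and independent of each other. The densities $f,g$ on $\Omega$ are bounded.

(A2) The difference $h=f-g$ belongs to $V(s,C)$, where $0<s\le R+1$ and $C\subsetneq\Omega$ is closed.

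Only the difference has to be smooth. Below, "for almost every $h$" means that the conclusion holds for all pairs satisfying A1 whose difference lies outside one shy subset of $V$.

**THEOREM 1.** *Suppose that A1 and A2 hold, and let*
$$r=\min\Big\{\frac12,\ \frac{4s}{4s+d},\ \frac{s+\kappa}{2s+d}\Big\}.$$

*(a) For almost every $h$, $\ \tilde\theta-\theta=O_p(n^{-r+\varepsilon})$ for all $\varepsilon>0$.*

*(b) Let $\theta_n^*$ be any estimator, which may depend on $s$ and $C$, and let $\varepsilon>0$. Consider the set of $h\in V$ with $\|h\|_\infty\le1/2$ for which $\theta_n^*-\theta$ is not $O_p(n^{-r-\varepsilon})$ when $f=1+h$, $g=1$. This set is not shy.*

**COROLLARY.** *Suppose that $s<d/4$, or that $d\ge3$ and $\mu(C)>0$. Then no estimator is root-$n$ consistent for almost every $h\in V(s,C)$.*

**Remarks.**

1. The estimator $\tilde\theta$ does not use $C$, while the lower bound allows $C$ to be known. Knowing the contact set therefore does not improve the exponent.

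2. "Almost every" cannot be replaced by "every". The set $C'=\{x:x_1=0\text{ or }x_1=1/\log j\text{ for some integer }j\ge3\}$ has $\kappa=0$, and $V(s,C')\subset V(s,\emptyset)$. By (b), every estimator has a fixed $s$-Hölder pair at which its error is not $O_p(n^{-s/(2s+d)-\varepsilon})$.

3. The Corollary does not conflict with ALW. Their assumptions, in the version cited, exclude contact of positive measure when $d\ge2$, unless $f\equiv g$. To see this, take $x_0$ with $h(x_0)\ne0$. A set of rays from $x_0$ of positive measure meets $\{h=0\}$ in positive length. On such a ray, $h$ vanishes to order $s$ at the first accumulation point of its zeros, by Rolle's theorem. A stretch of length $\asymp t^{1/s}$ before that point lies, up to a countable set, in $\{0<|h|\le t\}$. So their margin exponent satisfies $\gamma\le1/s$. Their bandwidth condition then requires $s>d(1+\gamma)/(2\gamma)\ge d(s+1)/2$, which forces $d=1$.

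We turn to inference. Let $S=\operatorname{sgn}h$, with $\operatorname{sgn}0=0$, and put
$$v=\tfrac14\big[\operatorname{var}S(X)+\operatorname{var}S(Y)\big].$$

**THEOREM 2.** *Suppose that A1 and A2 hold and that $s>d/4$.*

*(a) For almost every $h$ and all $\varepsilon>0$, $\ \hat\theta-\theta=O_p(n^{-r_*+\varepsilon})$, where $r_*=\min\{1/2,(s+\kappa_*)/(2s+d)\}$.*

*(b) If $\kappa_*>d/2$, then for almost every $h$,*
$$\sqrt n(\hat\theta-\theta)\Rightarrow N(0,v),\qquad \hat v\xrightarrow{p}v .$$

*(c) If $s>d/2$ and $\kappa_*>d/2$, the conclusions of (b) also hold at every $h\in V$ with $\mu\{x\notin C:|h(x)|\le t\}=O(t^\gamma)$ for some $\gamma>d/(2s)$.*

**Remarks.**

1. Whenever $\kappa_*=\kappa$, the single estimator $\hat\theta$ attains the optimal exponent for all $s\in(d/4,R+1]$. By Theorem 1(b), the threshold $d/4$ in part (b) cannot be lowered. Nor can the threshold $d/2$, for sets with $\kappa_*=\kappa$.

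2. If $0<\theta<1$, then $v>0$. Under (b) or (c), the interval $\hat\theta\pm z_{\alpha/2}\sqrt{\hat v/n}$ then has asymptotic coverage $1-\alpha$. As in ALW, the coverage is pointwise in $(f,g)$. For a scalar outcome with contact on finitely many intervals, part (b) needs only $s>1/4$.

3. If $\{h=0\}$ is null, then $v=p_f(1-p_f)+p_g(1-p_g)$, where $p_f=\Pr(h(X)<0)$ and $p_g=\Pr(h(Y)>0)$. This is the efficiency bound noted by ALW for the case in which the sign of $h$ is known.

4. Part (c) shows that $\hat\theta$ also works under conditions of the familiar margin type. The main contribution is (b), which has no such condition.

## 4 Extensions

Theorem 1 determines exponents and not logarithmic factors. It does not decide whether the exact root-$n$ rate is attainable when $s=d/4$ or $\kappa=d/2$. The latter case includes a bivariate outcome with contact on a rectangle, where we obtain $n^{-1/2+\varepsilon}$ for $s\ge1/2$. We have not treated unbounded supports, dependent data, or unknown $s\le d/4$. The sequences in Section 2 were chosen for the proofs, and their finite sample performance has not been studied.

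## A Appendix

### A.1 Informal Discussion of the Proof Technique

The upper bounds have three steps.

1. At bandwidth $b_k$, the noise in estimating $P_{b_k}h$ is slightly below the resolution $2^{-k}$ of $\psi_k$. Hence $T_k$ is linear up to a negligible remainder.

2. The bias of each band is an oscillatory integral with phase $\xi h(x)$. We add a small random series to an arbitrary $h_0\in V$ and integrate by parts in its coefficients. This shows that the integral almost surely has substantial cancellation.

3. There is no cancellation where $\delta(x)^s\le2^{-k}$, because there $h$ is too small to oscillate. This layer around $C$ produces the exponent $(s+\kappa)/(2s+d)$.

The lower bound hides perturbations in that layer, or spreads them over a cube away from $C$. It does so at infinitely many scales, so as to obtain fixed pairs.

### A.2 Proof of the Main Theorems

Write $s'=\min\{s,1\}$. Constants may depend on $s,d,R,\chi,C$ and the fixed functions under discussion, but not on $n,k,b,J$. The symbol $\lesssim_*$ means an inequality up to a power of $\log n$. We repeatedly use
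$$\|h-P_bh\|_\infty\lesssim b^s\|h\|_s,\qquad |\partial^\alpha h|\lesssim\|h\|_s\,\delta^{s-|\alpha|}\quad(h\in V,\ |\alpha|<s).$$
We also use that $|K_b|\lesssim b^{-d}$, that $P_b$ acts on each cell separately, and that $\|\psi_k^{(m)}\|_\infty\lesssim2^{k(m-1)}$ for $m\ge1$. Poisson calculations are made with infinite i.i.d. sequences, which changes the estimators only on an event of vanishing probability.

**Lemma A1.** *Let $S_k=P_{b_k}\psi_k'(P_{b_k}h)$. For $k\le k_n$, $\ ET_k=\int\psi_k(P_{b_k}h)$ and*
$$T_k-ET_k=H_n(S_k)-\int S_kh+R_k,\qquad ER_k^2\lesssim\frac1{n\lambda^2}.$$
*For $k\le k_s$, $\ E\hat F_k=F_k(h)$ and $\operatorname{var}\hat F_k\lesssim4^{Jd}\lambda^2/n$.*

We next construct the measure that establishes shyness. Call a dyadic cube $Q$ of side $t\le1/8$ *free* if the closed concentric cube $7Q$ misses $C$. A dyadic cube containing $y$ is free if $t\le\delta(y)/8$.

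For each free $Q$, with center $x_Q$, choose smooth functions $\phi_{Q,0},\dots,\phi_{Q,d}$ with these properties:

- They are supported in $7Q$, integrate to zero over $\Omega$, and satisfy $|\partial^\alpha\phi_{Q,i}|\le c_\alpha t^{-|\alpha|}$.
- On $3Q\cap\Omega$, $\phi_{Q,0}=1$ and $\phi_{Q,i}(x)=(x-x_Q)_i/t$ for $i\ge1$.

To obtain them, cut off inside $5Q$ and restore the zero integral by a bump in $(7Q\setminus5Q)\cap\Omega$. Put $w(t)=t^s/\log^2(1/t)$, write $t_Q$ for the side of $Q$, and let
$$G=\sum_{Q\text{ free}}\ \sum_{i=0}^dw(t_Q)\,Z_{Q,i}\,\phi_{Q,i}. \tag{5}$$
The $Z_{Q,i}$ are i.i.d., with a $C^\infty$ density supported in $(-1,1)$. By bounded overlap, the terms of side $2^{-j}$ have total $\mathcal H^s$ norm $O(j^{-2})$. So the series converges in $V$ uniformly in the coefficients, and its law has compact support.

Call $\beta$ *admissible* if $0\le\beta\le(d+s')/2$ and $\mu\{0<\delta\le t\}=O(t^\beta)$. Call it *strongly admissible* if also $\mu\{\operatorname{dist}(\cdot,\partial C)\le t\}=O(t^\beta)$. Put
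$$p=\tfrac12\big(d/s'-d/s\big),\qquad I_k=\{\xi:2^{k-1}\le|\xi|\le2^{k+1}\},\qquad P_0=I.$$

**Lemma A2.** *Let $\beta$ be admissible and $k\ge1$. Let $b$ be dyadic or zero, and put $\omega=\min\{2^k,b^{-s}\}$. Let $A(x,\xi;h)$ be defined for $h$ in the complexification of $V$ and be entire along complex lines in $h$. Suppose that it vanishes unless $\delta(x)>64b$, and that*
$$|A(x,\xi;h)|\le c(\|h\|_s)\,(1+\omega\delta(x)^s)^p$$
*for a nondecreasing function $c(\cdot)$. Then for every $h_0\in V$, with $h=h_0+G$ and some constant $c$,*
$$E\Big|2^{-k}\int_{I_k}\int_\Omega e^{i\xi P_bh(x)}A(x,\xi;h)\,dx\,d\xi\Big|^2\lesssim\log^c(2\omega)\,\omega^{-2\beta/s}.$$

In the next lemma, $F_k$ is given by (4) with arbitrary $b$ and $J$, and $\vartheta=\min\{1,d/(2s)\}$.

**Lemma A3.** *Let $\beta$ be admissible. For almost every $h\in V$ there is a constant $c$ for which the following hold for all $k,J\ge0$ and all dyadic $b<1/64$. Here $\tau=2^kb^s$ and $\Lambda=c(1+k+J+|\log b|)^c$.*

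*(a) If $k\ge1$, then $|\int\psi_k(h)|\le ck^c\,2^{-k(1+\beta/s)}$.*

*(b) If $\tau\le1$, then $|F_k(h)-\int\psi_k(h)|\le\Lambda\tau^2(\tau+4^{-Js})^2\,2^{-k(1+\beta/s)}+cb^{s+\beta}$.*

*(c) If $\tau\le1$, then $|\int\psi_k(P_bh)-\int\psi_k(h)|\le\Lambda\tau^{1+\vartheta}\,2^{-k(1+\beta/s)}+cb^{s+\beta}$.*

*(d) If $\tau>1$ and $\beta$ is strongly admissible, then $|\int\psi_k(P_bh)|\le\Lambda2^{-k}b^\beta$.*

*(e) If $\beta>0$, then $\mu\{x\notin C:|h(x)|\le t\}=O(t^\gamma)$ for some $\gamma>0$.*

For the lower bound, fix $\Phi\in C_c^\infty((0,1)^d)$ with $\int\Phi=0$, $|\Phi|\le1$, and $\Phi=1$ on some open set. Let $\Phi_Q$ be $\Phi$ rescaled to the cube $Q$. A *layer* is a random function
$$a\sum_{Q\in\mathcal Q}\Theta_Q\Phi_Q ,$$
where $\mathcal Q$ is a family of dyadic cubes of common side $t$ that miss $C$. A fair coin selects one of two laws $\pi_0,\pi_1$ on $[-1,1]$, and the $\Theta_Q$ are then i.i.d. from that law.

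**Lemma A4.** *Let $f=1+\bar h+\text{layer}$ and $g=1$, where $\bar h$ is fixed, $\int\bar h=0$ and $\|\bar h\|_\infty+a\le1/2$. Suppose that $\pi_0,\pi_1$ have the same moments of order less than $q$, and that $\rho=nt^da^2\le1$. Then the total variation distance between the laws of the data under the two values of the coin is $O(|\mathcal Q|\rho^{q/2})$. If $\pi_0$ is the point mass at zero, it is $O((|\mathcal Q|\rho^q)^{1/2})$.*

**Proof of Theorem 1(a).** Fix an admissible $\beta$ and an $h$ satisfying Lemma A3. Put $\varepsilon_n=n^{-(s+\beta)/(2s+d)}$. We have
$$b_k\asymp(\lambda^24^k/n)^{1/d},\qquad 2^{k_s}\asymp(n/\lambda^2)^{s/(2s+d)},\qquad b_{k_s}\asymp(\lambda^2/n)^{1/(2s+d)}. \tag{6}$$
Part (a) of the lemma gives
$$\sum_{k>k_s}\Big|\int\psi_k(h)\Big|\lesssim_*\varepsilon_n. \tag{7}$$

For $k\le k_s$, use part (b) with $\tau_k=2^kb_k^s$. The terms $b_k^{s+\beta}$ are $\lesssim_*\varepsilon_n$. Up to constant factors, the sequences
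$$\tau_k^4\,2^{-k(1+\beta/s)}\qquad\text{and}\qquad\tau_k^2\,4^{-2Js}\,2^{-k(1+\beta/s)}$$
are geometric in $k$. So they are bounded by their values at $k=0$ and $k=k_s$. There are $O(\log n)$ terms. Together with Lemma A1, this gives
$$|E\tilde\theta-\theta|\lesssim_*b_0^{4s}+(4^{-J}b_0)^{2s}+\varepsilon_n,\qquad(\operatorname{var}\tilde\theta)^{1/2}\lesssim_*4^{Jd/2}n^{-1/2}.$$

If $s\le d/4$, the choice of $J$ makes every term except $\varepsilon_n$ at most $n^{-4s/(4s+d)}$, up to logarithms. If $s>d/4$, then $J=0$ and these terms are $\lesssim_*n^{-1/2}$. Finally, take a sequence of admissible $\beta$ tending to $\min\{\kappa,(d+s')/2\}$, and note that $(d+s')/2>d/2$. ∎

**Proof of Theorem 1(b).** Let $\mathcal B$ be the set in the statement. Error probabilities are lower semicontinuous in $h$ for the supremum norm, so $\mathcal B$ is the trace on $V$ of a Borel set for that norm.

Suppose that all translates of $\mathcal B$ are null for the law of some $G^*\in V$, with compact support. Restrict this law to a small ball and translate it. We may then assume that $\|G^*\|_s\le\varepsilon_0$, with $\varepsilon_0$ as small as we please. We construct a random $h_0\in V$, independent of $G^*$, such that $h=h_0+G^*$ lies in $\mathcal B$ with positive probability. This contradicts Fubini's theorem.

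The function $h_0$ will be a base function plus independent layers, indexed by $j$. In each case $\|h\|_\infty\le1/2$ whatever the values of the $\Theta_Q$. For layer $j$, let $\bar h$ be $h$ minus that layer. Given $\bar h$ and the coin, $\int|h|$ has variance $O(|\mathcal Q|a^2t^{2d})$. Let $\Gamma$ be the distance between its two conditional means. It suffices to find $c>0$ and $n_j\to\infty$ such that, for large $j$:

(i) the total variation distance in Lemma A4 is at most $1/4$ at sample size $n_j$;

(ii) with probability at least $c$, we have $\Gamma\ge cn_j^{-r-\varepsilon/2}$ and both conditional standard deviations are at most $\Gamma/12$.

Indeed, guess the coin by choosing the conditional mean nearer to $2(1-\theta^*_{n_j})$. By (i), the guess is wrong with probability at least $3/8$. On the event in (ii), Chebyshev's inequality then gives $|\theta_{n_j}^*-\theta|\ge\Gamma/8$ with conditional probability at least $1/4$. Hence, with probability at least $c/8$ over $h$,
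$$\Pr\big(|\theta_{n_j}^*-\theta|\ge cn_j^{-r-\varepsilon/2}/8\ \big|\ h\big)\ge c/8 .$$
By Fatou's lemma, this holds for infinitely many $j$ with positive probability. Every such $h$ lies in $\mathcal B$.

*Case 1: $r=1/2$.* Fix one cube $Q$ that misses $C$, and take the base $\Phi_Q/8$. For $j\ge4$, layer $j$ uses this cube, $a=2^{-j}$, and the point masses at $0$ and $1$. The conditional variances vanish. The function $u\mapsto\int|G^*+u\Phi_Q|$ is convex, so its slope on $u\ge1/8$ is at least $\int|\Phi_Q|-16\varepsilon_0>0$. Thus $\Gamma\gtrsim2^{-j}$. Take $q=1$ and $n_j=\lfloor c_14^j\rfloor$ with $c_1$ small.

*Case 2: $r=4s/(4s+d)<1/2$.* Choose $\sigma\in(s,d/4)$ with $4\sigma/(4\sigma+d)\le r+\varepsilon/2$, and fix a free cube $Q_0$. For $j\ge j_0$, layer $j$ uses all subcubes of $Q_0$ of side $t=2^{-j}$, with $a=t^\sigma$. The law $\pi_0$ is the point mass at zero, and $\pi_1$ is uniform on $\{-1,1\}$. The layers are summable in $\mathcal H^s$ because $\sigma>s$.

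The base is $\zeta\phi_{Q_0,0}+c_2G$. Here $G$ is an independent copy of (5), and $\zeta$ is uniform on $[-c_3,c_3]$ with $c_3\|\phi_{Q_0,0}\|_\infty=1/4$. Choose $c_2$, $\varepsilon_0$ and $j_0$ so that the supremum norms of all components other than $\zeta\phi_{Q_0,0}$ add up to at most $c_3/2$.

Let $E_j$ be the set where some $\Phi_Q$ of layer $j$ equals one. Its measure is a positive constant. Since $(|u+u'|+|u-u'|)/2=\max\{|u|,|u'|\}$,
$$\Gamma\ge\frac a2\,\mu_j,\qquad\mu_j=\mu\{x\in E_j:|\bar h(x)|\le a/2\}.$$
Integrating over $\zeta$ gives $\Pr(|\bar h(x)|\le a/2)=a/(2c_3)$ for $x\in Q_0$. So $E\mu_j\asymp a$.

For distinct $x,y\in Q_0$, take a free cube $Q\ni y$ with side comparable to $|x-y|$ and $x\notin7Q$. The variable $Z_{Q,0}$ does not affect $\bar h(x)$. Its coefficient in $\bar h(y)$ is $\gtrsim|x-y|^{d/2}$, because $s<d/2$. Therefore
$$E\mu_j^2\lesssim a^2\iint|x-y|^{-d/2}dx\,dy\lesssim a^2 .$$
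By the Paley–Zygmund inequality, $\Gamma\gtrsim a^2$ with probability bounded away from zero. The conditional standard deviations are $O(at^{d/2})=o(a^2)$. Take $q=2$ and $n_j=\lfloor c_1t^{-2\sigma-d/2}\rfloor$. Then $|\mathcal Q|\rho^2\lesssim c_1^2$ and $a^2\asymp n_j^{-4\sigma/(4\sigma+d)}$.

*Case 3: $r=(s+\kappa)/(2s+d)<1/2$.* Choose $\kappa'\in(\kappa,d)$ and an integer $q>2$ with
$$\frac{s+\kappa'}{2s+d-2d/q}\le r+\frac\varepsilon2 .$$
Infinitely many dyadic $t$ satisfy $\mu\{2t<\delta\le4t\}\ge t^{\kappa'}$. Otherwise, summing over dyadic $t$ would give $\kappa\ge\kappa'$. Pick such numbers $t_j$ with $t_{j+1}\le t_j/8$.

Layer $j$ uses the cubes of side $t=t_j$ that meet $\{2t<\delta\le4t\}$, with $a=t^s/4$. There are at least $t^{\kappa'-d}$ of them, and $t<\delta\le5t$ on each. The base is zero. All the bumps have disjoint supports and bounded $\mathcal H^s$ norms, so their sum belongs to $V$.

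Since $|u|$ is not a polynomial on $[-1,1]$, some finitely supported signed measure annihilates the polynomials of degree less than $q$ but not $|u|$. Let $\pi_0,\pi_1$ be its normalized positive and negative parts. Their first absolute moments differ by some $c_q>0$. On the cubes of layer $j$ we have $\bar h=G^*=O(\varepsilon_0t^s)$. Hence, for small $\varepsilon_0$,
$$\Gamma\ge|\mathcal Q|\,t^{d+s}\Big(\frac{c_q}4\int|\Phi|-O(\varepsilon_0)\Big)\gtrsim|\mathcal Q|\,t^{d+s}\ge t^{s+\kappa'}.$$
The conditional standard deviations are $O(|\mathcal Q|^{-1/2}\Gamma)=o(\Gamma)$. Take $n_j=\lfloor c_1t^{-2s-d+2d/q}\rfloor$. Since $|\mathcal Q|\le t^{-d}$, we get $|\mathcal Q|\rho^{q/2}\le c_1^{q/2}$. This gives (i) and (ii). ∎

**Proof of the Corollary.** We need $r<1/2$, which is clear if $s<d/4$. Suppose that $\mu(C)>0$, and fix $x_0\notin C$. The rays from $x_0$ that hit $C$ have directions of positive measure. On each, the stretch of length $t$ before the first hit lies in $\{0<\delta\le t\}$ and, for small $t$, stays away from $x_0$. Polar coordinates give $\mu\{0<\delta\le t\}\gtrsim t$, so $\kappa\le1$. Thus $r<1/2$ when $d\ge3$. ∎

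**Proof of Theorem 2.** Fix a strongly admissible $\beta$ and an $h$ satisfying Lemma A3, which we use with $J=0$. For large $n$ we have $k_s<k_n$.

*Bias.* For $k\le k_s$, use Lemma A3(c) and the endpoint argument in the proof of Theorem 1(a). For $k>k_s$, use (7), Lemma A3(d), and $2^{-k}\asymp\lambda n^{-1/2}b_k^{-d/2}$. This gives
$$\Big|ET-\int|h|\Big|\lesssim_*n^{-(1+\vartheta)s/d}+\varepsilon_n+n^{-1/2}\max_{k_s<k\le k_n}b_k^{\beta-d/2}. \tag{8}$$
The first exponent is $\min\{2s/d,\ s/d+1/2\}$, which exceeds $1/2$. If $\beta\le d/2$, the last term is $\lesssim_*\varepsilon_n$ by (6). If $\beta>d/2$, it is at most $n^{-1/2}\exp(-(\beta-d/2)\sqrt{\log n})$. In that case the bias is $o(n^{-1/2})$, since this factor beats every power of $\log n$.

*Part (a).* By Lemma A1, with $\bar S_n=\sum_{k\le k_n}S_k$,
$$T-ET=H_n(\bar S_n)-\int\bar S_nh+O_p\big(n^{-1/2}\lambda^{-1}\log n\big). \tag{9}$$
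The remainder is $o_p(n^{-1/2})$, and $\|\bar S_n\|_\infty\lesssim\log n$. The correction terms in $\hat\theta$ are $O_p(n^{-1/2})$. Part (a) follows on letting $\beta$ tend to $\min\{\kappa_*,(d+s')/2\}$.

*Part (b).* Take $\beta>d/2$. We show that $\bar S_n\to S$ in $L_2$. For fixed $k$, $S_k\to\psi_k'(h)$ uniformly. Also, as $K\to\infty$,
$$\sum_{k\le K}\psi_k'(h)=\psi_0'(2^Kh)\to S$$
pointwise and boundedly. It remains to control the tail.

For $k\ge1$ we have $\|S_k\|_2\le\|\psi'(2^kP_{b_k}h)\|_2$. The function on the right vanishes on cells contained in $C$. The cells meeting $\partial C$ have total measure $O(b_k^\beta)$. On the remaining cells, the function is $O(2^{-k/2})$ except where $|h|\lesssim b_k^s+2^{-k/2}$. By Lemma A3(e), $\|S_k\|_2\lesssim b_k^c+2^{-ck}$ for some $c>0$. Therefore
$$\sum_{K<k\le k_n}\|S_k\|_2\lesssim b_{k_n}^c+2^{-cK},$$
which proves the claim.

Now $\operatorname{var}H_n(\bar S_n-S)=o(1/n)$ and $\int Sh=\int|h|$. So (8) and (9) give $T=H_n(S)+o_p(n^{-1/2})$.

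At each point, $f_n-g_n$ differs from $h$ by $O_p(n^{-c})$ for some $c>0$, so $\hat S(x)\to S(x)$ in probability. The histograms are $L_1$ consistent. Hence $\hat m_1\to m_1=ES(X)$, $\hat m_2\to m_2=ES(Y)$ and $\hat v\to v$, all in probability. Since $m_1-m_2=\int|h|$,
$$\hat\theta-\theta=-\frac1{2\tilde n}\Big[\sum_{j\le N_1}(S(X_j)-m_1)-\sum_{j\le N_2}(S(Y_j)-m_2)\Big]+o_p(n^{-1/2}).$$
As $N_1/n$, $N_2/n$ and $\tilde n/n$ tend to one, the central limit theorem finishes (b).

*Part (c).* Choose a strongly admissible $\beta\in(d/2,s\gamma]$. For large $M$ and $u\le1$, the margin condition gives
$$\int_{\Omega\setminus C}(1+|h|/u)^{-M}\lesssim u^{\beta/s}.$$
For $k\ge1$, the rapid decay of $\psi$ gives three pointwise bounds:

- $|\psi_k(h)|\lesssim2^{-k}(1+2^k|h|)^{-M}$;
- $|\psi_k(P_bh)-\psi_k(h)|\lesssim b^s(1+2^k|h|)^{-M}$ if $\tau\le1$;
- $|\psi_k(P_bh)|\lesssim2^{-k}(1+|h|/b^s)^{-M}$ if $\tau>1$.

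The second also holds for $k=0$, since $h$ is bounded. Treat the cells meeting $C$ as in the proof of Lemma A3. We obtain parts (a), (d) and (e) of that lemma, and part (c) with $\vartheta=0$. Since $s>d/2$, the first term in (8) is still negligible, and the proof of (b) applies. ∎

### A.3 Proofs of Lemmas

**Proof of Lemma A1.** Write $b=b_k$, $u=P_bh(x)$ and $\hat u=H_n(K_b(x,\cdot))$. Then
$$\sigma^2=\operatorname{var}\hat u=\tilde n^{-1}\int K_b(x,\cdot)^2(f+g)\lesssim\lambda^{-2}4^{-k}.$$
For bounded complex $\varphi$, Poisson sampling gives $E\prod_{j\le N_1}(1+\varphi(X_j)/\tilde n)=\exp\int\varphi f$, and likewise for the second sample. This formula and its derivative yield
$$E\Pi_b=e^{i\xi u},\qquad E|\Pi_b|^2=e^{\xi^2\sigma^2},\qquad E[\Pi_b(\hat u-u)]=i\xi\sigma^2e^{i\xi u}.$$
Hence, on the support of $\chi_k$,
$$E\big|\Pi_b-e^{i\xi u}-i\xi e^{i\xi u}(\hat u-u)\big|^2=e^{\xi^2\sigma^2}-1-\xi^2\sigma^2\lesssim\xi^4\sigma^4 .$$
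Integrate against $\xi^{-2}\chi_k$. The linear term becomes $\psi_k'(u)(\hat u-u)$, whose integral over $x$ is $H_n(S_k)-\int S_kh$. The remainder at $x$ has mean zero and standard deviation $O(2^k\sigma^2)=O(2^{-k}\lambda^{-2})$. Different cells are independent, so
$$ER_k^2\lesssim b^d4^{-k}\lambda^{-4}\lesssim1/(n\lambda^2).$$
Since $S_k$ is bounded, we also have $\operatorname{var}T_k\lesssim1/n$.

Next, $E\Psi_m=\psi_k^{(m)}(u)$ and $E\Psi_m^2\lesssim4^{k(m-1)}$. For $k=0$ and $m=1$, the latter uses $E(\operatorname{Im}\Pi_b)^2\lesssim\xi^2$. When $k\le k_s$, each other factor of $W_m(x)$ has mean $B_mh(x)$ and second moment
$$\lesssim b^{2s}+1/(n(b^{(m)})^d)\lesssim4^{-k}(b/b^{(m)})^d .$$
By independence, $EW_m(x)^2\lesssim4^{Jd}$.

The operator $L_m$ is self-adjoint, bounded on $L_2$, and acts cell by cell. Thus $E\hat F_k=F_k(h)$, and $H^{(4)}(L_mW_m)$ is a sum of independent terms, one for each cell $Q$. Each has second moment
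$$\lesssim E\Big(\int_QW_mL_mh\Big)^2+\frac1nE\int_QW_m^2\lesssim4^{Jd}\big(b^{2d+2s}+b^d/n\big).$$
Sum over the $b^{-d}$ cells, and use $b^{d+2s}\le b^d4^{-k}\lesssim\lambda^2/n$. ∎

**Proof of Lemma A2.** Expand the square as an integral over $(x,\xi)$ and $(y,\eta)$ of
$$\mathcal E=E\Big[e^{i(\xi P_bh(x)-\eta P_bh(y))}A(x,\xi;h)\overline{A(y,\eta;h)}\Big].$$
By symmetry, assume $64b<\delta(x)\le\delta(y)$. The region $\omega\delta(y)^s\le1$ contributes $O(\omega^{-2\beta/s})$, by admissibility of $\beta$. From now on let $z=\omega\delta(y)^s>1$.

The phase is affine in each $Z_{Q,i}$, with slope
$$c_{Q,i}=w(t_Q)\big(\xi P_b\phi_{Q,i}(x)-\eta P_b\phi_{Q,i}(y)\big).$$
The function $h$ stays in a fixed ball of $V$, and $\|w(t_Q)\phi_{Q,i}\|_s\lesssim1$. By Cauchy's estimates, each derivative of $A$ in $Z_{Q,i}$ obeys the same bound as $A$, up to a constant. Repeated integration by parts in $Z_{Q,i}$ gives, for every $M$,
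$$|\mathcal E|\lesssim z^{2p}(1+|c_{Q,i}|)^{-M}. \tag{10}$$

We now find large slopes. Let $Q\ni y$ have side $t$ with $b\le t\le\delta(y)/8$. Then $Q$ is free, and $P_b\phi_{Q,i}=\phi_{Q,i}$ almost everywhere on $3Q$ and outside $7Q$. Two facts follow.

- If $|x-y|>4t$, then $|c_{Q,0}|=w(t)|\eta|$.
- If $|x-y|\le t$, then for $i\ge1$,
$$c_{Q,i}-c_{Q,0}(y-x_Q)_i/t=w(t)\,\xi\,(x-y)_i/t .$$
So some slope is $\gtrsim w(t)2^k|x-y|/t$.

Let $t_0$ be the dyadic number in $(\delta(y)/16,\delta(y)/8]$, so that $t_0>4b$. Put
$$D=\delta(y)^s\min\{1,|x-y|/\delta(y)\}^{s'}.$$
If $|x-y|>t_0$, use the first fact with $t=t_0/4$. If $|x-y|\le t_0$ and $s\ge1$, use the second with $t=t_0$. If $8b\le|x-y|\le t_0$ and $s<1$, use the first with $t\in[|x-y|/8,|x-y|/4)$. In the only remaining case, $\omega D\le8$.

In the first three cases $t^s\gtrsim D$, so that $\omega D>8$ implies $\log(1/t)\lesssim\log(2\omega)$. Thus in all cases there is a slope satisfying
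$$1+|c_{Q,i}|\gtrsim(1+\omega D)/\log^2(2\omega). \tag{11}$$

For the cube $Q\ni y$ of side $t_0$, the slope $c_{Q,0}$ is affine in $\eta$ with derivative $-w(t_0)$. Therefore
$$2^{-k}\int_{I_k}(1+|c_{Q,0}|)^{-2}d\eta\lesssim\frac1{2^kw(t_0)}\lesssim\frac{\log^2(2\omega)}z. \tag{12}$$
Take the geometric mean of (10) for the slopes in (11) and (12), and integrate over $\xi$ and $\eta$. Up to a power of $\log(2\omega)$, it remains to bound
$$\iint z^{2p-1}(1+\omega D)^{-M}dx\,dy ,$$
with $M$ as large as we please.

Consider a shell $t/2<\delta(y)\le t$. It has measure $O(t^\beta)$, and on it $z\asymp\omega t^s$. The points $x$ with $|x-y|\ge\delta(y)$ lie in $\{0<\delta\le t\}$, and contribute $O(t^{2\beta}z^{2p-1-M})$. The other points contribute
$$O\big(t^{\beta+d}z^{2p-1-d/s'}\big)=O\big(t^{\beta+d}z^{-1-d/s}\big).$$
Since $\beta\le d$ and $2\beta\le d+s$, both contributions are $O(t^{2\beta}z^{-2\beta/s})=O(\omega^{-2\beta/s})$. There are $O(\log2\omega)$ dyadic shells. ∎

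**Proof of Lemma A3.** Fix $h_0\in V$ and let $h=h_0+G$. For (a) to (d), we bound each quantity in $L_2$ by the stated rate, times a power of $1+k+|\log b|$. Chebyshev's inequality and the Borel–Cantelli lemma then give all the bounds almost surely, at the cost of a further fixed power of the indices. The set of $h$ for which no constant works is Borel and does not depend on $h_0$. All its translates are null for the law of $G$, so it is shy.

*(a)* The integrand vanishes on $C$. Use (3), and Lemma A2 with $b=0$ and $A=4^k\xi^{-2}\chi_k(\xi)1(x\notin C)$.

*Cells meeting $C$, in (b) and (c).* On these cells $|h|\lesssim b^s$, and $h\ne0$ only on $\{0<\delta\le b\}$. So $h$ and its projections have $L_1$ norm $O(b^{s+\beta})$ on their union. Since $\tau\le1$ and $|\psi_k(u)|\lesssim|u|$, every integrand in (b) and (c) is bounded by a constant times the sum of the absolute values of these functions. These cells therefore contribute $O(b^{s+\beta})$.

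On the other cells, for $k\ge1$, we use (3) and Lemma A2 with phase $\xi h(x)$. It suffices to bound the factor multiplying $e^{i\xi h(x)}$, for complex $h$ in a ball. Write $\Delta=h-P_bh$, so that $|\xi\Delta|\lesssim\tau$.

*(b)* Let $\Delta_m=B_mh$ and $U_m=\Delta_m^{m-1}L_mh$. Then
$$U_1=\Delta,\qquad\Delta^2-U_2=(\Delta-\Delta_2)^2,\qquad\Delta^3-U_3=(\Delta-\Delta_3)^2(\Delta+2\Delta_3).$$
Also $|\xi(\Delta-\Delta_2)|\lesssim\tau4^{-Js}$ and $|\xi(\Delta-\Delta_3)|\lesssim\tau2^{-Js}$. The factor is
$$e^{-i\xi\Delta}\Big[1+\sum_{m=1}^3\frac{(i\xi)^mU_m}{m!}-e^{i\xi\Delta}\Big]=O\big(\tau^4+\tau^34^{-Js}+\tau^24^{-2Js}\big).$$
This proves (b) for $k\ge1$. For $k=0$, Taylor's theorem gives the same bound directly.

*(c)* For $k=0$, the function $\psi_0'(h)$ is in $\mathcal H^s$, and $\Delta$ is orthogonal to the range of $P_b$. So the difference is
$$-\int\Delta\,(I-P_b)\psi_0'(h)+O\Big(\int\Delta^2\Big)=O(b^{2s}).$$

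Let $k\ge1$. For a cell $Q$, put
$$t=\max\{\sup_Q\delta,\ 2^{-k/s}\},\qquad z=2^kt^s,\qquad l=tz^{-1/s'}.$$
None of these depends on $h$. Since $b\le2^{-k/s}$, we have $z\asymp1+2^k\delta(x)^s$ on $Q$. Also $(b/l)^s=\tau z^{(s-1)_+}$.

If $b>l$, we use the factor $e^{-i\xi\Delta}-1=O(\tau)$. If $b\le l$, we use $\int_Q\Delta\,P_b(e^{i\xi h})=0$ to replace that factor, without changing the integral over $Q$, by
$$e^{-i\xi\Delta(x)}-1+i\xi\Delta(x)+i\xi\Delta(x)\int K_b(x,y)\big(e^{i\xi(h(y)-h(x))}-1\big)dy. \tag{13}$$
On $Q$, for $1\le|\alpha|<s$,
$$l^{|\alpha|}|\xi\,\partial^\alpha h|\lesssim z^{1-|\alpha|/s'}\le1,\qquad\text{and also}\qquad l^s|\xi|\lesssim z^{1-s/s'}\le1.$$
So, after rescaling space by $l$, the function $y\mapsto\xi(h(y)-h(x))$ has bounded $\mathcal H^s$ norm on the cell. The same is true of $y\mapsto e^{i\xi(h(y)-h(x))}$. The integral in (13) is the projection error of this function at $y=x$, and hence is $O((b/l)^s)$.

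In both cases the factor is bounded by a constant times
$$\tau\min\{1,\ \tau z^{(s-1)_+}\}\le\tau^{1+\vartheta}z^{\vartheta(s-1)_+}\le\tau^{1+\vartheta}z^p ,$$
because $p=d(s-1)_+/(2s)$. Lemma A2 gives (c).

*(d)* Cells contained in $C$ contribute nothing. In the other cells, every point with $\delta\le64b$ is within $64b$ of $\partial C$. These points contribute $O(2^{-k}b^\beta)$. On $\{\delta>64b\}$, apply Lemma A2 with phase $\xi P_bh$ and $\omega=b^{-s}$.

*(e)* For $x\notin C$, take a free cube $Q\ni x$ of side comparable to $\delta(x)$. Conditioning on all coefficients except $Z_{Q,0}$ shows that $h(x)$ has a density bounded by $O(\delta(x)^{-s-1})$. Hence
$$E\,\mu\{x\notin C:|h(x)|\le t\}\lesssim\mu\{0<\delta\le t^{1/(2s+2)}\}+t^{1/2}\lesssim t^{2\gamma}$$
for some $\gamma>0$. Apply the Borel–Cantelli lemma along dyadic $t$. The exceptional set is again Borel, and therefore shy. ∎

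**Proof of Lemma A4.** Each bump integrates to zero. So the allocation of the observations to the cubes, and the observations outside them, have a law that does not depend on the $\Theta_Q$. Given the allocation and the coin, the cubes are independent.

Suppose that $Q$ holds $N$ observations. Their likelihood ratio against the density proportional to $1+\bar h$ on $Q$ is
$$\mathcal L_i=\int\prod_{j=1}^N\big(1+\Theta\,\varphi(X_j)\big)\,\pi_i(d\Theta),\qquad\varphi=\frac{a\Phi_Q}{1+\bar h},\qquad i=0,1.$$
Under that density, $\varphi$ has mean zero and $|\varphi|\le2a$. Products over different subsets of the observations are orthogonal, so moment matching gives
$$E(\mathcal L_1-\mathcal L_0)^2\le4\sum_{m\ge q}\binom Nm(4a^2)^m .$$
Since $E\binom Nm\le(2nt^d)^m/m!$, the average of this bound over $N$ is $O(\rho^q)$. The first claim follows from the Cauchy–Schwarz inequality and subadditivity of total variation.

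If $\pi_0$ is the point mass at zero, then $\mathcal L_0=1$, and the display bounds a $\chi^2$ divergence. The second claim follows from subadditivity of the squared Hellinger distance and Jensen's inequality. ∎
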